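\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Large deviations of dependent Gaussian extrema:\\ from open sets to Borel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint law of $d$ maxima of correlated Gaussian variables at speed $\log n$. Under a nondegeneracy condition on the variables that attain the maxima, we prove that a large deviation limit which exists on all open sets exists on all Borel sets, and is given by an essential infimum. For maxima of at most $n$ standard normal variables, the condition is automatic when $d=2$, in the positive quadrant off the diagonal, and it cannot be dropped when $d=3$. The main tool is a lower bound for the joint density whose constants do not depend on the number of variables.
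\end{abstract}

\section{Main results}

Let $X_1,\dots,X_n$ be independent standard normal variables, $n\ge2$, and put
\[
a_n=\sqrt{2\log n},\qquad b_n=a_n-\frac{\log(\sqrt{2\pi}\,a_n)}{a_n}.
\]
Zapata \cite{zapata} proved that $Z_n=2(\max_iX_i-b_n)/a_n$ satisfies
\begin{equation}\label{eq:sharp}
\lim_{n\to\infty}\frac1{\log n}\log\PP(Z_n\in A)=-\essinf_{x\in A}I(x)
\end{equation}
for every Borel set $A\subset[0,\infty)$, with $I(x)=x+x^2/4$. Essential infima refer to Lebesgue measure, which we denote by $|A|$.

This says more than a large deviation principle \cite{dembo}, which gives no lower bound for a set with empty interior. Barbe and Broniatowski \cite{barbe} obtained limits on all Borel sets for sums of independent random vectors with a regular law. For coordinatewise maxima of independent Gaussian vectors, logarithmic asymptotics are known on upper orthants in the plane \cite{van} and on closed convex sets \cite{hpj}.

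The proof of \eqref{eq:sharp} starts from a closed formula for the density, which is lost when the variables are correlated. We ask whether the passage from open sets to Borel sets is a property of Gaussian maxima as such, so that it needs neither independence nor a knowledge of the rate function.

Fix $d\ge1$. For each $n$, consider $d$ finite nonempty families of centered, jointly Gaussian variables of variance at most one, where almost surely equal variables are identified. Let $M_n\in\RR^d$ be the vector of their maxima, let $\one=(1,\dots,1)$, and from now on set
\[
Z_n=\frac{M_n-b_n\one}{a_n/2}.
\]
Almost surely, each maximum is attained by a single member of its family. On the event that these members are $Y_1,\dots,Y_d$, let $\lambda_n$ be the smallest eigenvalue of the unconditional covariance matrix of $(Y_1,\dots,Y_d)$. We call $(Z_n)$ \emph{nondegenerate} on an open set $U\subset\RR^d$ if $\PP(Z_n\in U,\lambda_n=0)=0$ for all $n$ and, for every compact $K\subset U$,
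\begin{equation}\label{eq:nondeg}
\lim_{\kappa\downarrow0}\limsup_{n\to\infty}\frac1{\log n}\log\PP(Z_n\in K,\ \lambda_n<\kappa)=-\infty .
\end{equation}
This holds, for instance, if $\lambda_n$ is bounded below by a positive constant. Correlations within a family are not restricted. On $\{\lambda_n>0\}$, the vector $M_n$ equals one of finitely many nonsingular Gaussian vectors. Under nondegeneracy, the law of $Z_n$ therefore has a density $f_n$ on $U$.

By the \emph{large deviation principle (LDP) on $U$} we mean the usual lower bound for open subsets of $U$ and upper bound for compact subsets of $U$, at speed $\log n$, with a lower semicontinuous rate function $I:U\to[0,\infty]$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $(Z_n)$ be nondegenerate on $U$.
\begin{enumerate}
\item[(a)] If the LDP holds on $U$ with rate function $I$, then $f_n^{1/\log n}\to e^{-I}$ in Lebesgue measure on compact subsets of $U$, and every Borel set $A\subset U$ satisfies
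\[
\liminf_{n\to\infty}\frac1{\log n}\log\PP(Z_n\in A)\ge-\essinf_AI .
\]
\item[(b)] If $\lim_n\frac1{\log n}\log\PP(Z_n\in O)$ exists in $[-\infty,0]$ for every open $O\subset U$, then the LDP holds on $U$ with some rate function $I$, and \eqref{eq:sharp} holds for every Borel set $A\subset U$.
\end{enumerate}
\end{theorem}

The hypothesis of (b) follows from a full LDP on $\RR^d$ whose rate function has a continuous restriction to $\overline U$. The LDP alone is not enough: in the setting of \cite{zapata}, $I=\infty$ on $(-\infty,0)$ while $\PP(Z_n<0)\to e^{-1}$.

For standard variables, the need for a condition on the correlations depends on the number of maxima.

\begin{theorem}\label{thm:dim}
Consider families of at most $n$ standard normal variables each.
\begin{enumerate}
\item[(a)] If $d=2$, then $(Z_n)$ is nondegenerate on $\{x\in(0,\infty)^2:x_1\ne x_2\}$, whatever the correlations.
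\item[(b)] Let $d=3$, and let $\kappa_n\in(0,1)$ tend to $0$. There are such families with $\lambda_n\ge\kappa_n$, and an open ball $U\subset(0,\infty)^3$, for which the limit in \eqref{eq:sharp} exists for every open $A\subset U$ but fails to exist for some Borel set $A\subset U$.
\end{enumerate}
\end{theorem}

Part (a) covers the pair $(\max_iX_i,-\min_iX_i)$ for any Gaussian vector with standard coordinates. The diagonal has to be excluded, since the two families may coincide. Part (b) shows that no lower bound on $\lambda_n$ that tends to zero, however slowly, can replace \eqref{eq:nondeg}.

Theorem \ref{thm:main} rests on a non-asymptotic inequality of weak Harnack type. To state it we drop the index $n$ and write $Q(y,r)=y+[-r,r]^d$.

\begin{theorem}\label{thm:harnack}
For each $\kappa\in(0,1]$ there is a multiple $L$ of $4$, depending only on $d$ and $\kappa$, with the following property. Let $y\in\RR^d$, $r>0$ and $\Delta=r(\|y\|_\infty+r)$, and divide $Q(y,2r)$ into $L^d$ congruent cubes. Then one of these cubes, $Q'$, satisfies
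\[
\PP(M\in A)\ge\frac{e^{-\Delta}|A|}{(Lr)^d}\Bigl(e^{-\Delta}\,\PP\bigl(M\in Q(y,r)\bigr)-\PP\bigl(M\in Q(y,2r),\ \lambda<\kappa\bigr)\Bigr)
\]
for all Borel sets $A\subset Q'$.
\end{theorem}

When $\lambda\ge\kappa$ almost surely, the average of the joint density over a cube thus controls its essential infimum over a nearby cube of comparable size. At the Gumbel scale $r\le1/(1+\|y\|_\infty)$, only a constant factor is lost.

Finally, we give a class of examples in which the rate function can be identified. Let $X_t=(X_{t,1},\dots,X_{t,d})$, $t\in\ZZ$, be a stationary Gaussian sequence with standard normal entries, and let $\mathcal H$ be the closed linear span of the entries in $L^2$. For $\Lambda\subset\ZZ$, $B\subset\{1,\dots,d\}$ and $w\in[1,\infty)^d$, define
\[
q_B^\Lambda(w)=\inf\Bigl\{\EE\xi^2:\ \xi\in\mathcal H,\ \sup_{t\in\Lambda}\EE[\xi X_{t,k}]\le w_k\text{ for all }k,\text{ with equality for }k\in B\Bigr\},
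\]
with $\inf\emptyset=\infty$. We write $\NN=\{1,2,\dots\}$.

\begin{theorem}\label{thm:stat}
Assume that every finite set of entries has a nonsingular covariance matrix, and that $\EE[X_{0,k}X_{t,l}]\to0$ as $|t|\to\infty$ for all $k,l$. Let $M_n$ be the coordinatewise maximum of $X_1,\dots,X_n$. Then \eqref{eq:sharp} holds for every Borel set $A\subset[0,\infty)^d$, with
\begin{equation}\label{eq:rate}
I(x)=\min\Bigl\{q_{B_0}^{\NN}(w)+\sum_{j=1}^p\bigl(q_{B_j}^{\ZZ}(w)-1\bigr)+q_{B_{p+1}}^{-\NN}(w)\Bigr\},\qquad w=\one+\frac x2 .
\end{equation}
The minimum runs over $p\ge0$ and all partitions $B_0,\dots,B_{p+1}$ of $\{1,\dots,d\}$ in which only $B_0$ and $B_{p+1}$ may be empty.
\end{theorem}

Each block collects coordinates whose maxima occur at nearby times, and $B_0$, $B_{p+1}$ correspond to the two ends of the sample. No rate of decay of the correlations is required. For $d=1$ we recover $I(x)=x+x^2/4$. For independent vectors with covariance matrix $\Sigma$, grouping the coordinates by the time at which equality is attained reduces \eqref{eq:rate} to
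\[
I(x)=\min_\pi\sum_{B\in\pi}\Bigl(\min\bigl\{u^\top\Sigma^{-1}u:\ u\le w,\ u_k=w_k\text{ for }k\in B\bigr\}-1\Bigr),
\]
where $\pi$ runs over the partitions of $\{1,\dots,d\}$.

\section{Proofs of the main results}

Let $\gamma$ be the standard Gaussian measure on $\RR^N$ and $\phi$ its density. For a suitable $N$, the vector $M$ has the law under $\gamma$ of $F=(F_1,\dots,F_d)$, where
\[
F_k(z)=\max_{v\in T_k}\langle v,z\rangle
\]
and each $T_k$ is a finite subset of the closed unit ball. Each $F_k$ is $1$-Lipschitz, and $\lambda$ is the smallest eigenvalue of the Gram matrix of the $d$ maximizing vectors.

The maximizing vectors may change at arbitrarily small scales. The first lemma moves every point, injectively, to a place where they are stable.

\begin{lemma}\label{lem:push}
Let $T\subset\RR^N$ be finite and nonempty, and let $t>0$. There is a Borel map $v:\RR^N\to T$ such that $P(z)=z+tv(z)$ is injective and, for all $z,z'$, every maximizer $u\in T$ of $\langle\cdot,z'\rangle$ satisfies
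\[
\|u-v(z)\|\le\frac2t\,\|z'-P(z)\|.
\]
\end{lemma}

\begin{proof}
Let $v=v(z)$ maximize $\langle v,z\rangle+\frac t2\|v\|^2$ over $T$, with ties broken by a fixed ordering. For every $u\in T$,
\[
\langle v-u,P(z)\rangle\ge\frac t2\bigl(\|u\|^2-\|v\|^2\bigr)+t\langle v-u,v\rangle=\frac t2\|v-u\|^2 .
\]
If $u$ is a maximizer at $z'$, then
\[
0\ge\langle v-u,z'\rangle\ge\frac t2\|v-u\|^2-\|v-u\|\,\|z'-P(z)\|,
\]
which is the stated bound. In particular, $v(z)$ is the only maximizer at $P(z)$. Hence $P(z)$ determines $v(z)$, and therefore $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:harnack}]
Put $\delta=\kappa/(4d)$, $t_k=r(\delta/4)^k$ for $0\le k\le d+1$, and $\tau=t_{d+1}$. Then
\begin{equation}\label{eq:steps}
t_{k+1}+\dots+t_{d+1}\le\delta t_k/2\qquad(0\le k\le d).
\end{equation}
For $k=0$ the right side is at most $r/8$. Let $L$ be the least multiple of $4$ with $4r\sqrt d/L\le\delta\tau$. It depends only on $d$ and $\kappa$.

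We shall use the following estimate twice. Let $F(z)\in Q(y,3r/2)$ and $h=\sum_ks_kv_k$, where $v_k\in T_k$, $s_k\ge0$ and $t=\sum_ks_k\le r$. Then $\langle h,z\rangle\le\sum_ks_kF_k(z)$ and $\|h\|\le t$, so
\begin{equation}\label{eq:ratio}
\phi(z+h)\ge e^{-t(\|y\|_\infty+2r)}\phi(z).
\end{equation}

First, we stabilize all $d$ maximizers. Let $P_k$ be the map of Lemma \ref{lem:push} for $T_k$ and $t_k$. Given $z_0$ with $F(z_0)\in Q(y,r)$, set $z_k=P_k(z_{k-1})$ for $1\le k\le d$, and let $E_0$ be the set of all resulting points $z_d$. By \eqref{eq:steps}, the closed ball of radius $\tau$ around $z_d$ lies within distance $\delta t_k/2$ of $z_k$, for $0\le k\le d$. Thus $F$ takes values in $Q(y,3r/2)$ on this ball, as it does at each $z_k$. By Lemma \ref{lem:push},
\begin{equation}\label{eq:stable}
\text{any two maximizers for $F_k$ at points of this ball differ by at most $2\delta$.}
\end{equation}
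The map $z_0\mapsto z_d$ is injective, and it is a translation on each of finitely many Borel sets. Hence \eqref{eq:ratio} gives $\gamma(E_0)\ge e^{-\Delta}\PP(M\in Q(y,r))$. Let $E$ consist of the points of $E_0$ at which all maximizers are unique and $\lambda\ge\kappa$. Then $\gamma(E)$ is at least the expression in large parentheses in the theorem.

Second, we show that a $d$-dimensional slice at each $z\in E$ is mapped onto a set containing a cube. Let $V_z$ be the matrix whose rows are the maximizers $v_1,\dots,v_d$ at $z$, and put
\[
\Gamma=V_zV_z^\top,\qquad S=[0,\tau/d]^d,\qquad g_z(s)=F(z+V_z^\top s)\quad(s\in S).
\]
We have $\|V_z^\top s\|\le\tau$ on $S$ and $\|V_z\|\le\sqrt d$, so $g_z$ is $d$-Lipschitz. By \eqref{eq:stable}, $F_k-\langle v_k,\cdot\rangle$ is $2\delta$-Lipschitz on the ball of radius $\tau$ around $z$. Consequently, $e(s)=g_z(s)-\Gamma s$ has Lipschitz constant at most $2\delta d=\kappa/2$.

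Let $s^0$ be the center of $S$, and let $\|u-g_z(s^0)\|\le\delta\tau$. Since $\|\Gamma^{-1}\|\le1/\kappa$, the map
\[
s\mapsto s^0+\Gamma^{-1}\bigl(u-g_z(s^0)-e(s)+e(s^0)\bigr)
\]
is a contraction of the closed ball of radius $\tau/(2d)$ around $s^0$ into itself. Its fixed point solves $g_z(s)=u$. By the choice of $L$, the set $g_z(S)$ therefore contains any of the $L^d$ cubes in which $g_z(s^0)$ lies. So there are one cube $Q'$ and a Borel set $E'\subset E$ with
\[
\gamma(E')\ge L^{-d}\gamma(E),\qquad Q'\subset g_z(S)\quad\text{for all }z\in E'.
\]

Third, we average over the slices. Maximizers at $z$ and $z'$ satisfy $\langle v_k-v_k',z-z'\rangle\ge0$. For fixed $s\in S$, the map $R(z)=z+V_z^\top s$ thus satisfies $\langle R(z)-R(z'),z-z'\rangle\ge\|z-z'\|^2$. It is an injective piecewise translation on $E'$, and \eqref{eq:ratio} yields
\[
\PP(M\in A)\ge e^{-\Delta}\,\gamma\{z\in E':g_z(s)\in A\}.
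\]
For $A\subset Q'$ and $z\in E'$, the Lipschitz bound on $g_z$ gives $|g_z^{-1}(A)|\ge d^{-d}|A|=\tau^{-d}|A|\,|S|$. Averaging over $s\in S$ and applying Fubini's theorem, we get
\[
\PP(M\in A)\ge e^{-\Delta}\tau^{-d}|A|\,\gamma(E').
\]
Since $\tau\le r$, the theorem follows.
\end{proof}

We do not control the position of $Q'$. The next lemma removes this difficulty by using the inequality at many scales.

\begin{lemma}\label{lem:porous}
Under the assumptions of Theorem \ref{thm:main}(a), let $D\subset U$ be a closed cube, $\ell\in[0,\infty)$ and $\eps>0$. Then the sets
\[
C_n=\{x\in D:\ I(x)\le\ell,\ f_n(x)<n^{-\ell-\eps}\}
\]
satisfy $|C_n|\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:nondeg}, there is $\kappa\in(0,1]$ with $\PP(Z_n\in D,\lambda_n<\kappa)\le n^{-\ell-\eps}$ for large $n$. Let $L$ be given by Theorem \ref{thm:harnack}. For a cube $Q(x,2r)\subset D$, apply that theorem with center $b_n\one+a_nx/2$ and radius $a_nr/2$. Since $0<b_n<a_n$,
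\[
\Delta\le r\Bigl(1+\frac{\|x\|_\infty+r}2\Bigr)\log n\le\frac\eps4\log n
\]
whenever $r\le r_0$, where $r_0>0$ depends only on $D$ and $\eps$.

Fix such a cube. We claim that, for all large $n$, one of its $L^d$ subcubes meets $C_n$ in a null set. If $I>\ell$ in the interior of $Q(x,r)$, any subcube contained in $Q(x,r)$ will do, and there is one because $4$ divides $L$. Otherwise, the LDP gives $\PP(Z_n\in Q(x,r))\ge n^{-\ell-\eps/4}$ for large $n$. Theorem \ref{thm:harnack} then provides a subcube on which, almost everywhere,
\[
f_n\ge(Lr)^{-d}n^{-\eps/4}\bigl(n^{-\ell-\eps/2}-n^{-\ell-\eps}\bigr).
\]
This exceeds $n^{-\ell-\eps}$ for large $n$, which proves the claim.

Divide $D$ into cubes of side at most $4r_0$, and perform the subdivision into $L^d$ parts $j$ times. Only finitely many cubes arise, so for large $n$ the claim holds for all of them. Discarding one subcube of each remaining cube at each step gives $\limsup_n|C_n|\le(1-L^{-d})^j|D|$. Now let $j\to\infty$.
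\end{proof}

The last lemma does not use the Gaussian structure.

\begin{lemma}\label{lem:open}
Suppose that $J(O)=-\lim_n\frac1{\log n}\log\PP(Z_n\in O)$ exists for every open $O\subset U$, and set $I(x)=\sup_{O\ni x}J(O)$. Then the LDP holds on $U$ with rate function $I$, and $J(O)=\inf_OI$ for every open $O\subset U$.
\end{lemma}

\begin{proof}
The set $\{I>c\}$ is the union of the open sets with $J(O)>c$. This gives lower semicontinuity and, by a finite covering, the upper bound for compact sets. The lower bound $J(O)\le\inf_OI$ holds by definition.

Suppose that $J(O)<c<c'<\inf_OI$. Starting with $K_1=\emptyset$, we choose integers $n_1<n_2<\cdots$ and compact sets $K_i\subset O$ in turn. Given $K_i$, take $n_i$ so large that
\[
\PP(Z_{n_i}\in K_i)\le n_i^{-c'},\qquad\PP(Z_{n_i}\in O)\ge n_i^{-c}.
\]
Then take $K_{i+1}$ whose interior $K_{i+1}^\circ$ contains $K_i$ and satisfies $\PP(Z_{n_i}\in O\setminus K_{i+1}^\circ)\le n_i^{-c'}$. The open sets $O_i=K_{i+1}^\circ\setminus K_i$ are disjoint, and $\PP(Z_{n_i}\in O\setminus O_i)\le2n_i^{-c'}$. The probability that $Z_{n_i}$ lies in $O_2\cup O_4\cup\cdots$ is therefore at least $n_i^{-c}-2n_i^{-c'}$ for even $i$, and at most $2n_i^{-c'}$ for odd $i$. The limit does not exist for this open set, a contradiction.
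\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $D,\ell,\eps$ be as in Lemma \ref{lem:porous}. For a compact set $K\subset D\cap\{I\ge\ell\}$,
\[
|K\cap\{f_n>n^{-\ell+\eps}\}|\le n^{\ell-\eps}\,\PP(Z_n\in K)\to0 .
\]
By inner regularity, $|D\cap\{I\ge\ell,\ f_n>n^{-\ell+\eps}\}|\to0$. Use this and Lemma \ref{lem:porous} for $\ell=0,\eps,\dots,m\eps$. Outside a subset of $D$ of vanishing measure, $-\log f_n/\log n$ is within $2\eps$ of $I$ where $I\le m\eps$, and is at least $(m-1)\eps$ elsewhere. As $\eps$ and $m$ are arbitrary, convergence in measure follows.

If $\essinf_AI<\ell<\infty$, there is a closed cube $D\subset U$ such that $A'=A\cap D\cap\{I\le\ell\}$ has positive measure. Then
\[
\PP(Z_n\in A)\ge(|A'|-|C_n|)\,n^{-\ell-\eps},
\]
and Lemma \ref{lem:porous} gives the lower bound.

(b) Take $I$ from Lemma \ref{lem:open}. The lower bound follows from (a). If $c<\essinf_AI$, then $A$ is contained in the open set $O=\{I>c\}$ up to a null set. Since $Z_n$ has a density on $U$, we have $\PP(Z_n\in A)\le\PP(Z_n\in O)$. By Lemma \ref{lem:open}, $J(O)\ge c$, and the upper bound follows.
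\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
(a) Let $U$ be the set in the statement. If $Z_n\in U$, the two maxima are positive and distinct, so $\lambda_n>0$ almost surely on this event. Given a compact $K\subset U$, there is $c>0$ such that, for large $n$, $Z_n\in K$ implies $|M_{n,1}\pm M_{n,2}|\ge ca_n$ for both signs. If the covariance matrix of two standard variables $Y_1,Y_2$ has an eigenvalue below $\kappa$, then one of $Y_1\pm Y_2$ has variance below $2\kappa$. A union bound over pairs gives
\[
\PP(Z_n\in K,\ \lambda_n<\kappa)\le2n^{2-c^2/(2\kappa)},
\]
which proves \eqref{eq:nondeg}.

(b) Write $w=\one+x/2$ and $\psi(u,\alpha)=u_3-u_1\cos\alpha-u_2\sin\alpha$. At $w=(2,2,14/5)$ and $(\cos\alpha,\sin\alpha)=(3/5,4/5)$, we have $\psi=0$ and $\partial_\alpha\psi\ne0$. We may therefore choose a compact interval $\Theta\subset(0,\pi/2)$, and then a small ball $U$ around $x=(2,2,18/5)$, with the following properties. For each $x\in\overline U$, the function $\psi(w,\cdot)$ has a zero in $\Theta$, and for all $\alpha\in\Theta$,
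\begin{equation}\label{eq:ball}
w_1,w_2\in(1.9,2.1),\qquad w_3-w_2\sin\alpha>1.9\cos\alpha,\qquad w_3-w_1\cos\alpha>1.9\sin\alpha .
\end{equation}
Take positive integers $m=m_n\le\lceil\log n\rceil$ with $m\to\infty$ and $m\sqrt{\kappa_n}\to0$. Let $\alpha_1,\dots,\alpha_m$ be the midpoints of $m$ equal subintervals of $\Theta$. With independent standard normal variables $\xi_j,\eta_j,\omega_j$, $j\le m$, set
\[
\zeta_j=(1-\kappa_n)(\xi_j\cos\alpha_j+\eta_j\sin\alpha_j)+\sqrt{1-(1-\kappa_n)^2}\;\omega_j .
\]
The three families are $\{\xi_j\}$, $\{\eta_j\}$ and $\{\zeta_j\}$. The covariance matrix of $(\xi_i,\eta_j,\zeta_l)$ has eigenvalues $1$ and $1\pm\rho$, where $0\le\rho\le1-\kappa_n$. Hence $\lambda_n\ge\kappa_n$.

We first show that every nonempty open $O\subset U$ satisfies
\begin{equation}\label{eq:openex}
\lim_{n\to\infty}\frac1{\log n}\log\PP(Z_n\in O)=-\inf_{x\in O}(w_1^2+w_2^2)>-9 .
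\end{equation}
The upper bound follows by summing $\PP(\xi_i^2+\eta_j^2\ge ta_n^2)=n^{-t}$ over $i,j$. For the lower bound, fix $x\in O$ and choose $j=j(n)$ with $\psi(w,\alpha_j)\to0$. Require $(\xi_j,\eta_j)/a_n$ to be within $\eps$ of $(w_1,w_2)$, and the other $3m-2$ independent variables to lie in $[-\eps a_n,\eps a_n]$. This event has probability at least $n^{-w_1^2-w_2^2-o(1)}$, and it implies $Z_n\in O$ for small $\eps$ and large $n$.

Next, let
\[
N_n=\Bigl\{x\in U:\ \min_{l\le m}\bigl|\psi\bigl(b_na_n^{-1}\one+x/2,\alpha_l\bigr)\bigr|\le14\sqrt{\kappa_n}\Bigr\}.
\]
This set is closed in $U$, and $|N_n|=O(m\sqrt{\kappa_n})\to0$. Outside an event of probability at most $6mn^{-16}$, all $\xi_l,\eta_l,\omega_l$ are bounded by $4a_n$ in absolute value, and then
\[
|\zeta_l-\xi_l\cos\alpha_l-\eta_l\sin\alpha_l|\le14\sqrt{\kappa_n}\,a_n\qquad(l\le m).
\]
Suppose also that $Z_n\in U\setminus N_n$, and let $\xi_i,\eta_j,\zeta_l$ attain the maxima. Then $i=j=l$ is impossible. If $l\ne i$, the last display, the bound $\eta_l\le\eta_j$ and \eqref{eq:ball} give $\xi_l>1.9a_n$ for large $n$. If $l\ne j$, we get $\eta_l>1.9a_n$ in the same way. In both cases three independent variables exceed $1.9a_n$. Since $3\cdot1.9^2>10$, a union bound gives
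\begin{equation}\label{eq:comb}
\PP(Z_n\in U\setminus N_n)\le n^{-10}\qquad\text{for large }n.
\end{equation}

Now choose $n_1<n_1'<n_2<n_2'<\cdots$ so that $|N_{n_h}|<2^{-h}|U|$ and
\[
\PP\Bigl(Z_{n_i'}\in U\setminus\bigcup_{h\le i}N_{n_h}\Bigr)\ge2(n_i')^{-9},\qquad\PP(Z_{n_i'}\in N_{n_h})\le2^{-h}(n_i')^{-9}\quad(h>i).
\]
The first inequality can be arranged by \eqref{eq:openex}, and the second because $Z_{n_i'}$ has a density. For $A=U\setminus\bigcup_hN_{n_h}$ we obtain $\PP(Z_{n_i'}\in A)\ge(n_i')^{-9}$. On the other hand, \eqref{eq:comb} gives $\PP(Z_{n_i}\in A)\le n_i^{-10}$ for large $i$. The limit does not exist for $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Let $\theta^t$ denote the unitary time shift on $\mathcal H$. By density of finite linear combinations, $\EE[\xi\,\theta^t\xi']\to0$ as $|t|\to\infty$ for all $\xi,\xi'\in\mathcal H$. For a partition as in \eqref{eq:rate}, write $\Lambda_0=\NN$, $\Lambda_1=\dots=\Lambda_p=\ZZ$ and $\Lambda_{p+1}=-\NN$.

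Any sequence of tuples $(t_1,\dots,t_d)$ has a subsequence along which each difference $t_k-t_l$ is constant or diverges. Along it, the covariance matrix of $(X_{t_k,k})_{k\le d}$ converges to a block diagonal matrix with nonsingular blocks. Hence $\lambda_n$ is bounded below by a positive constant. It remains to compute the limit on open sets.

First, $I$ is upper semicontinuous on $[0,\infty)^d$. Let $\xi$ be admissible for $q_B^\Lambda(w)$. Only finitely many pairs $(t,l)$ satisfy $\EE[\xi X_{t,l}]\ge1/2$. By nonsingularity, there are $\chi_k\in\mathcal H$ with $\EE[\chi_kX_{t,l}]=1_{\{k=l\}}$ for all these pairs. Then $\xi+\sum_k(w_k'-w_k)\chi_k$ is admissible for $q_B^\Lambda(w')$ whenever $w'\in[1,\infty)^d$ is close to $w$.

Second, we show that every neighborhood $O$ of a point $x\in(0,\infty)^d$ satisfies
\begin{equation}\label{eq:statlow}
\liminf_{n\to\infty}\frac1{\log n}\log\PP(Z_n\in O)\ge-I(x).
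\end{equation}
We may assume $I(x)<\infty$. Fix a minimizing partition and elements $\xi_j$ admissible for $q_{B_j}^{\Lambda_j}(w)$. Let $\eps>0$ be so small that $\eps'=(d+3)\eps$ satisfies $1+2\eps'<\min_kw_k$. Choose $R\in\NN$ such that all $|\EE[\xi_jX_{t,k}]|$ and $|\EE[\xi_i\theta^t\xi_j]|$ are at most $\eps$ for $|t|>R$. Put $\tau_0=0$ and $\tau_{p+1}=n+1$, and let $\tau_1,\dots,\tau_p$ be distinct multiples of $2R+1$ in $[2R+1,n-2R]$. The number of choices of $\tau$ is of order $n^p$. For large $n$, the windows $W_j=\{1,\dots,n\}\cap[\tau_j-R,\tau_j+R]$ are disjoint.

Let $E_\tau$ be the event that $\|M_n/a_n-w\|_\infty\le\eps'$, and that sample entries above $(1+\eps')a_n$ occur in each of $W_1,\dots,W_p$ but nowhere outside $W_0\cup\dots\cup W_{p+1}$. An outcome belongs to at most $p!$ of these events.

Set $\xi^\tau=\sum_j\theta^{\tau_j}\xi_j$. For large $n$, uniformly in $\tau$, the following conditions hold together with probability at least $1/2$: all sample entries are at most $(1+\eps)a_n$, those in the windows lie in $[-\eps a_n,\eps a_n]$, and $\xi^\tau\le\eps a_n$. In that case the shifted sample $X_{t,k}+a_n\EE[\xi^\tau X_{t,k}]$ realizes $E_\tau$. The Cameron--Martin formula gives
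\[
\PP(E_\tau)\ge\tfrac12\,n^{-2\eps-\EE(\xi^\tau)^2},\qquad\text{where}\quad\EE(\xi^\tau)^2\le\sum_j\EE\xi_j^2+(d+2)^2\eps .
\]
Summing over $\tau$, letting $\eps\downarrow0$ and optimizing over the $\xi_j$ proves \eqref{eq:statlow}.

Third, we show that for $x\in[0,\infty)^d$ and $\ell<I(x)$ there is $\delta>0$ with
\begin{equation}\label{eq:statup}
\PP\bigl(\|M_n/a_n-w\|_\infty\le\delta\bigr)=O(n^{-\ell}).
\end{equation}
Consider a nonempty block $B$, times $s_k\in\Lambda$ for $k\in B$, and a number $0<c<q_B^\Lambda(w)$. The ball $\{\EE\xi^2\le c\}$ is weakly compact. Hence there are $\delta>0$ and a finite set $S\subset\Lambda$ containing the $s_k$ such that no array $u_{t,k}=\EE[\xi X_{t,k}]$, with $\xi$ in this ball, satisfies
\begin{equation}\label{eq:poly}
u_{t,k}\le w_k+\delta\quad(t\in S,\ k\le d),\qquad u_{s_k,k}\ge w_k-\delta\quad(k\in B).
\end{equation}
Separating these two convex sets in $\RR^{S\times\{1,\dots,d\}}$ gives a nonzero linear form $\varphi$ that is at least $(c\,\EE\varphi(X)^2)^{1/2}$ on the polyhedron \eqref{eq:poly}. After rescaling,
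\begin{equation}\label{eq:form}
\EE\varphi(X)^2=c,\qquad\varphi(u)\ge c\quad\text{whenever \eqref{eq:poly} holds.}
\end{equation}

To $n$ and $(t_1,\dots,t_d)\in\{1,\dots,n\}^d$ associate the array of differences between the points $0,t_1,\dots,t_d,n+1$. It lies in a finite power of the compact space $\ZZ\cup\{\infty\}$. Let $\sigma$ be a limit of such arrays with $n\to\infty$. Its finite entries group the points into clusters, with $0$ and $n+1$ in different clusters. This defines a partition $B_0,\dots,B_{p+1}$. It also defines positions $s_k\in\Lambda_j$ for $k\in B_j$, measured from $0$, from a chosen member of the cluster, or from $n+1$, as appropriate. For the nonempty blocks choose $0<c_j<q_{B_j}^{\Lambda_j}(w)$ and $\eps>0$ with $c:=\sum_jc_j\ge\ell+p+\eps$, and take the corresponding forms \eqref{eq:form}.

Suppose that the array of $(t_1,\dots,t_d)$ lies in a sufficiently small open neighborhood of $\sigma$. Then the relative positions within clusters are the $s_k$, and distinct clusters are far apart. The forms, translated to their clusters, involve only times in $\{1,\dots,n\}$, and their sum $\eta$, evaluated at $X$, has variance at most $c+\eps$. If $X_{t_k,k}$ attains the $k$th maximum for every $k$, and $\|M_n/a_n-w\|_\infty\le\delta$ for a small enough $\delta=\delta(\sigma)$, then $\eta\ge ca_n$. This has probability at most
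\[
n^{-c^2/(c+\eps)}\le n^{-\ell-p}.
\]
For each $n$, at most $n^p$ tuples have their array in this neighborhood. By compactness, finitely many such neighborhoods contain all arrays for large $n$. This proves \eqref{eq:statup}.

Finally, a union bound gives $\PP(\max_kZ_{n,k}>b)\le n^{-b-b^2/4+o(1)}$ for $b>0$. Together with \eqref{eq:statup}, this yields the large deviation upper bound for closed subsets of $[0,\infty)^d$. For open $O\subset(0,\infty)^d$, upper semicontinuity gives $\inf_{\overline O}I=\inf_OI$. By \eqref{eq:statlow}, the limit $J(O)$ therefore exists and equals $\inf_OI$. Moreover, $\sup_{O\ni x}J(O)=I(x)$ by \eqref{eq:statlow} and \eqref{eq:statup}. Theorem \ref{thm:main}(b) now gives \eqref{eq:sharp} for Borel subsets of $(0,\infty)^d$. The boundary of the orthant is a null set and $Z_n$ has a density, so it changes neither side.
\end{proof}

\begin{remark}
For a single maximum, lower bounds on the density are available from Gaussian isoperimetry \cite{borell}; see also \cite{nourdin}. The substance of Theorems \ref{thm:main} and \ref{thm:harnack} is the case $d\ge2$. For that case, the closest estimates known to us go in the opposite direction: Belloni, Fang and Shen \cite{belloni} bound the concentration of the difference of two maxima from above. Theorem \ref{thm:stat} contains the theorem of \cite{zapata}. For standard entries and sets in the right tail, it removes the independence and the restrictions on the sets in \cite{van,hpj}.

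Several ingredients have earlier sources. Injective displacements along maximizing directions appear in Nazarov \cite{nazarov} and in Ding, Eldan and Zhai \cite{dez}. The quadratic term in Lemma \ref{lem:push} is in the spirit of the Lasry--Lions regularization \cite{lasry}. Lemma \ref{lem:porous} adapts the standard proof that porous sets are null. Theorem \ref{thm:main}(b) is a logarithmic counterpart of Dieudonn\'e's theorem on measures that converge on open sets \cite{dieudonne}, and Lemma \ref{lem:open} uses the gliding hump argument familiar from that subject. By Theorem \ref{thm:dim}(b), such a counterpart is false for general sequences of absolutely continuous laws.
\end{remark}

\end{document}
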